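\documentclass[12pt,reqno]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage{float}
\usepackage{hyperref}

\DeclareMathOperator{\wt}{wt}
\def\Zee{\mathbb{Z}}
\def\Enn{\mathbb{N}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Undecidability of Identities for Gutkovskiy's Recurrence\\
with a Variable Divisor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For an integer $c \geq 2$, let $g(n) = n - g(\lfloor g(n-1)/c \rfloor)$, and let $A_n$ and $B_n$ be the $n$th places where $g$ does and does not increase. All three sequences are taken to be $0$ for $n \leq 0$. Shallit used automata to verify identities for these sequences when $c=2$, and his method applies to each fixed $c$. We show that no algorithm decides whether an identity in a single variable $n$, built from $1$, $+$, $-$, $g$, $A$, $B$, holds for all $c$. More precisely, for every integer polynomial $D$ we construct such an identity that fails for exactly those $c$ for which $D(c,x_1,\ldots,x_m)=0$ has a solution with $x_i \in \{0,\ldots,c\}$. For example, one identity holds exactly when $c$ is prime. These sequences satisfy $B_n = cA_n+n$. For the complementary sequences with $B_n = A_n+cn$, we show that the corresponding problem is decidable.\\

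\noindent Key words: Gutkovskiy's sequence, nested recurrence, complementary sequences, numeration system, {\tt Walnut}, undecidability, Hilbert's tenth problem.
\end{abstract}

\section{Introduction}

When a computer has proved a statement about one sequence, and then about the next few members of the same family, it is natural to ask for a program that treats the whole family in one run. In this note we give a simple family of recurrences for which no such program exists, even for identities in one variable.

Let $c \geq 2$ be an integer, which we call the {\it divisor}, and define
\begin{equation}
g(n) = \begin{cases}
0, & \text{if $n \leq 0$;} \\
n - g(\lfloor g(n-1)/c \rfloor), & \text{if $n \geq 1$.}
\end{cases}
\label{rec}
\end{equation}
The case $c=2$ is Gutkovskiy's sequence, A286389 in the OEIS \cite{OEIS}. The differences $k_n = g(n)-g(n-1)$ form a binary word ${\bf k} = k_1k_2k_3\cdots$. Let $A_n$ be the position of its $n$th one and $B_n$ the position of its $n$th zero, and put $A_n=B_n=0$ for $n \leq 0$. Table~\ref{tab1} shows the case $c=3$.

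\begin{table}[H]
\begin{center}
\begin{tabular}{c|ccccccccccccc}
$n$ & 0&1&2&3&4&5&6&7&8&9&10&11&12\\
\hline
$g(n)$ & 0&1&2&3&3&4&5&6&6&7&8&9&9\\
$A_n$ & 0&1&2&3&5&6&7&9&10&11&13&14&15\\
$B_n$ & 0&4&8&12&19&23&27&34&38&42&49&53&57
\end{tabular}
\end{center}
\caption{The three sequences for $c=3$.}
\label{tab1}
\end{table}

For $c=2$, Shallit \cite{Shallit} guessed automata for these sequences and verified them with the theorem-prover {\tt Walnut} \cite{Mousavi}. He used them to prove Irvine's conjecture that $\bf k$ is the fixed point of $1 \to 110$, $0 \to 11$. He also settled a problem of Fokkink, Ortega, and Rust \cite{FOR} by proving that
\begin{equation}
A_{B_n} \in \{A_n+B_n-1,\ A_n+B_n\}.
\label{for}
\end{equation}

By an {\it expression} we mean a term built from the variable $n$ and the constant $1$ by addition, subtraction, and application of $g$, $A$, and $B$. An {\it identity} is an equation $E(n)=0$, where $E$ is an expression. It {\it holds} for the divisor $c$ if it is true for all $n \in \Enn = \{0,1,2,\ldots\}$, and otherwise it {\it fails} for $c$. For instance, \eqref{for} is the identity $g(u)+g(-1-u)=0$, where $u = A_{B_n}-A_n-B_n$. An identity does not mention $c$, which enters only through the meaning of the three sequences.

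For each fixed divisor, Shallit's method decides whether an identity holds. We show that the answer can depend on the divisor as badly as the solvability of a Diophantine equation in $\{0,\ldots,c\}$ (Theorem~\ref{main}). Hence validity for all divisors is undecidable, and there is no computable bound on how many divisors must be tried before a false identity is exposed. In the last section we show that this does not happen for a closely related family of Beatty sequences.

The closest earlier result we know of is due to Kaszycki, Mansutti, and Starchak \cite{KMS}, who study B\"uchi arithmetic with the base as a parameter. They show that it is undecidable whether a sentence is true in some base. This holds for existential sentences if both multiplication by the base and a digitwise operation are added, and for $\exists^*\forall^*$-sentences if only the former is added. Our identities have one variable and no alternation of quantifiers, and no digitwise operation is supplied.

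\section{From the recurrence to a morphism}

We first record the form that Irvine's conjecture takes for a general divisor.

\begin{proposition}
The word $\bf k$ is binary, begins with $1$, and has no factor $00$. It is the fixed point of the morphism $h: 1 \to 1^c0$, $0 \to 1^c$. For $m \geq 1$ we have
\begin{equation}
A_m = m + g(\lfloor (m-1)/c \rfloor) \quad\text{and}\quad B_m = cA_m+m.
\label{AB}
\end{equation}
\label{basic}
\end{proposition}

\begin{proof}
We have $k_1=1$. Let $n \geq 2$ and assume $k_1,\ldots,k_{n-1} \in \{0,1\}$. Put $j = \lfloor g(n-1)/c \rfloor$ and $j' = \lfloor g(n-2)/c \rfloor$. Then $j<n$, so $g(n)$ is well defined, and $k_n = 1-(g(j)-g(j'))$. Here $j-j' \in \{0,1\}$, and $j=j'$ if $k_{n-1}=0$. This proves the first assertion.

Setting $n=A_m$ in \eqref{rec} gives the formula for $A_m$. By that formula, the $m$th one is followed by a zero if and only if $m=cj$ with $k_j=1$. So ${\bf k} = h(k_1)h(k_2)\cdots$, and the $m$th zero is preceded by exactly $cA_m$ ones.
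\end{proof}

Thus $A$ and $B$ belong to Fraenkel's family of complementary sequences $B_n = sA_n+tn$, which describe the losing positions of certain heap games \cite{Fraenkel98}. The next proposition is Shallit's method with $2$ replaced by $c$. It is not used later.

\begin{proposition}
For each fixed $c$, it is decidable whether a given identity holds for $c$.
\label{fixed}
\end{proposition}

\begin{proof}
The lengths ${\cal K}_i = |h^i(1)|$ satisfy ${\cal K}_0=1$, ${\cal K}_1=c+1$, and ${\cal K}_{i+1} = c{\cal K}_i + c{\cal K}_{i-1}$. The greedy representations $n = \sum_{i \leq \ell} a_i {\cal K}_i$ are those whose digits lie in $\{0,\ldots,c\}$ with no two adjacent digits equal to $c$ \cite{Fraenkel98}. We have $h^{i+1}(1) = h^i(1)^c h^i(0)$, and $h^i(0)$ is a prefix of $h^i(1)$ for $i \geq 1$. By induction, the prefix of $\bf k$ of length $n$ is $h^\ell(1)^{a_\ell} \cdots h^0(1)^{a_0}$. Counting its ones gives
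$$ g(n) = a_0 + c \sum_{i \geq 1} a_i {\cal K}_{i-1}. $$
Since $X^2-cX-c$ is the minimal polynomial of a Pisot number, an automaton recognizes addition in this numeration system \cite{FS}. Hence an automaton recognizes the graph of $g$, and the first-order theory of $(\Enn,+,g)$ is decidable \cite{BH}. Every identity can be stated in this theory.
\end{proof}

\section{Some useful expressions}

Although an expression cannot mention the divisor, it can multiply and divide by it. The constructions in the next lemma are the same for all $c$.

\begin{lemma}
\leavevmode
\begin{itemize}
\item[(a)] For every Boolean combination of inequalities between expressions, there is an expression equal to $1$ when it is true and to $0$ when it is false.
\item[(b)] If $u$ is an expression, then some expression equals $cu$.
\item[(c)] If $u$ is an expression, then some expression equals $\lfloor u/c \rfloor$ whenever $u \geq 0$.
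\end{itemize}
\label{expr}
\end{lemma}

\begin{proof}
(a) The indicator of $u \leq 0$ is $g(1-g(u))$. If $\chi$ and $\chi'$ are indicators, then $1-\chi$ gives negation and $g(\chi+\chi'-1)$ gives conjunction.

(b) Put $v = u-A_{g(u)}$ and
$$\mu(u) = B_{g(u)}-g(u)+B_v-g(v).$$
If $u \geq 0$, then $v \in \{0,1\}$, since $\bf k$ begins with $1$ and avoids $00$. So $\mu(u) = cA_{g(u)}+cv = cu$ by \eqref{AB}. If $u<0$, then $\mu(u)=0$. Hence $cu = \mu(u)-\mu(-u)$ for all $u$.

(c) Let $j = \lfloor u/c \rfloor$. By \eqref{AB} we have $g(j) = A_{u+1}-u-1$, so $w = A_{g(j)}$ is given by an expression. As in (b), we have $j-w \in \{0,1\}$. So $j$ is $w$ plus the indicator of $c(w+1) \leq u$.
\end{proof}

\section{A criterion for the inequality $g(n) \geq m$}

Let $\alpha$ be the root of $X^2+cX-c$ in $(0,1)$, and put $\gamma = c+\alpha$. The number $\alpha$ is a quadratic irrational. Writing a bar for conjugation, we have $\overline{\alpha} = -\gamma$ and $\overline{\gamma} = -\alpha$. We will use the relations
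$$ \alpha\gamma = c, \qquad (1-\alpha)(1+\gamma) = 1, \qquad c(1-\alpha) = \alpha^2. $$
Since $\alpha > c/(c+1)$, the powers of $\alpha$ decay slowly:
\begin{equation}
\alpha^i > 1/3 \quad \text{for $0 \leq i \leq c$.}
\label{slow}
\end{equation}

Let $R = \Zee[\alpha, (1-\alpha^2)^{-1}]$, a subring of the reals. The quotient $\Zee[\alpha]/\alpha\Zee[\alpha]$ is $\Zee/c\Zee$, and in it $1-\alpha^2$ equals $1$. So $R/\alpha R$ is also $\Zee/c\Zee$. Therefore each $z \in R$ has a unique sequence of {\it digits} $d_0,d_1,\ldots \in \{0,\ldots,c-1\}$ such that
$$ z - \sum_{i<\ell} d_i\alpha^i \in \alpha^\ell R \quad \text{for all $\ell$.} $$
We define the {\it weight} of $z$ to be the real number $\wt(z) = \sum_{i \geq 0} d_i\alpha^i$. In general it differs from $z$. It satisfies
\begin{equation}
0 \leq \wt(z) \leq (c-1)(1+\gamma) < 2c^2.
\label{wtbound}
\end{equation}

\begin{lemma}
Suppose $F \in \Zee[t]$ has degree less than $\ell$, and its coefficients are less than $c$ in absolute value. If $F(\alpha) \in \alpha^\ell R$, then $F=0$.
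\label{unique}
\end{lemma}

\begin{proof}
The lowest nonzero coefficient of $F$ would lie in $\alpha R$, and so be divisible by $c$.
\end{proof}

Now put $\kappa = (c-1)\alpha/(1-\alpha^2)$, and for integers $n,m$ define
$$ \langle n,m \rangle = \kappa + \gamma(n-m+1) - m. $$
This is a bijection from $\Zee^2$ onto $\kappa+\Zee[\alpha]$. We call $n$ and $m$ the {\it coordinates} of $z = \langle n,m \rangle$. A direct computation gives
\begin{equation}
(\alpha+\gamma)(n+1) = (1-\alpha)(z-\kappa) - (1+\gamma)(\overline{z}-\overline{\kappa}).
\label{coord}
\end{equation}
In particular, if $z$ stays bounded, then $n \to +\infty$ if and only if $\overline{z} \to -\infty$.

We say that $\langle n,m \rangle$ is {\it good} if $n \geq 0$ and $g(n) \geq m$.

\begin{lemma}
Let $z = \langle n,m \rangle$ with $n \geq 0$. If $z$ is good, then $\wt(z) \leq z$. If $\wt(z) < z$, then $z$ is good.
\label{crit}
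\end{lemma}

\begin{proof}
Starting from $(n_0,m_0) = (n,m)$, define
$$ n_{i+1} = \lfloor (m_i-1)/c \rfloor, \qquad m_{i+1} = n_i-m_i+1, $$
and put $z_i = \langle n_i,m_i \rangle$ and $\xi_i = z_i-\kappa$. Then $\xi_i = \gamma m_{i+1}-m_i$ and $\alpha\xi_{i+1} = c(n_{i+1}+1) - \gamma m_{i+1}$. So
$$ b_i := \xi_i + \alpha\xi_{i+1} = c(n_{i+1}+1)-m_i \in \{0,\ldots,c-1\}. $$
Since $\kappa = (c-1)\alpha+\alpha^2\kappa$, it follows that
$$ z_i = b_i + (c-1-b_{i+1})\alpha + \alpha^2 z_{i+2}. $$
Thus the digits of $z$ are $b_0$, $c-1-b_1$, $b_2$, $c-1-b_3$, and so on, and
\begin{equation}
z-\wt(z) = \lim_{i \to \infty} \alpha^{2i} z_{2i} = \lim_{i \to \infty} \alpha^{2i}\xi_{2i}.
\label{limit}
\end{equation}

Suppose $n_i \geq 0$ and $m_i \geq 1$. Then $n_{i+1} \geq 0$ and $n_{i+1}+m_{i+1} \leq n_i < n_i+m_i$. Moreover, by \eqref{AB},
$$ g(n_i) \geq m_i \iff n_i \geq A_{m_i} \iff g(n_{i+1}) < m_{i+1}. $$
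So there is a first index $\ell$ with $m_\ell \leq 0$, and $n_\ell \geq 0$. As $g(n_\ell) \geq m_\ell$ is true, $z$ is good if and only if $\ell$ is even.

From index $\ell$ on, the pairs alternate between the region $n \geq 0$, $m \leq 0$, where $\xi_i>0$, and the region $n<0$, $m \geq 1$, where $\xi_i<0$. Hence the limit in \eqref{limit} is $\geq 0$ if $z$ is good, and $\leq 0$ if it is not.
\end{proof}

\begin{remark}
Hejda and Steiner \cite{HS} describe the boundaries of tiles associated with quadratic Pisot numbers by summing expansions of this kind as real series. Lemma~\ref{crit} is a version of that idea for $g$.
\end{remark}

\section{From polynomials to an identity}

If a good number is much smaller than $c$, then by \eqref{slow} so are its first $c$ digits. Arithmetic on those digits therefore involves no carries. This lets one inequality $g(n) \geq m$ test that all the coefficients of a long polynomial are nonnegative.

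A {\it system} has unknowns $v_1,\ldots,v_\nu \in \Enn$ and one unknown polynomial $P \in \Enn[t]$. It consists of finitely many linear equations in $v_1,\ldots,v_\nu,c$ with integer coefficients, together with conditions
\begin{equation}
Q_iP+L_i \in \Enn[t] \qquad (1 \leq i \leq q).
\label{system}
\end{equation}
Here $Q_i \in \Zee[t^2]$ is a fixed polynomial with positive leading coefficient and $Q_i(1)=1$. The coefficients of the polynomial $L_i$ are fixed integer linear combinations of $1,v_1,\ldots,v_\nu$. The {\it size} of a solution is $1+P(1)+v_1+\cdots+v_\nu$.

\begin{proposition}
Given a system, we can compute an expression $E$ with values in $\{0,1\}$ and a positive integer $C_1$ such that, for every $c \geq 2$:
\begin{itemize}
\item[(a)] if the identity $E=0$ fails for $c$, then the system has a solution for $c$;
\item[(b)] if the system has a solution for $c$ of size at most $c/C_1$, then $E=0$ fails for $c$.
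\end{itemize}
The constant $C_1$ does not depend on the linear equations.
\label{transfer}
\end{proposition}

\begin{proof}
Let $\|F\|$ be the sum of the absolute values of the coefficients of $F$. Choose a positive integer $H$ that exceeds the degrees of all $Q_i$ and $L_i$, and satisfies $\|Q_i\| \leq H$ and $\|L_i\| \leq H(1+\sum_j v_j)$ for all $v_j \in \Enn$. Put $C_1 = 1600H^2$. We add one auxiliary pair,
$$ Q_0 = 1-200Hc^3(1-t^2), \qquad L_0 = c^3. $$

Call the variable of our expression $N$. Let $v_1,\ldots,v_\nu$ be the $\nu$ lowest digits of $N$ in ordinary base $c$, and let $n = \lfloor N/c^\nu \rfloor$. By Lemma~\ref{expr}, these are given by expressions in $N$. Put
$$ z = \langle n,g(n) \rangle, \qquad z_i = Q_i(\alpha)z+L_i(\alpha) \quad (0 \leq i \leq q). $$
Each $Q_i$ has the form $1+(1-t^2)Q_i^*$, so
$$ z_i-\kappa = Q_i(\alpha)(z-\kappa) + (c-1)\alpha\, Q_i^*(\alpha) + L_i(\alpha) \in \Zee[\alpha]. $$
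Reduce the right side using $\alpha = \gamma-c$ and $\gamma^2 = c\gamma+c$. This writes the coordinates of $z_i$ as linear combinations of $1,n,g(n),v_1,\ldots,v_\nu$ whose coefficients are computable integer polynomials in $c$. So the coordinates are also given by expressions in $N$. By Lemma~\ref{expr}(a), we may let $E(N)$ be the indicator of the conjunction of the following conditions:
\begin{itemize}
\item[(i)] the linear equations of the system hold;
\item[(ii)] $100H(1+\sum_j v_j) \leq c$;
\item[(iii)] $z_0,z_1,\ldots,z_q$ are good.
\end{itemize}

Condition (ii) gives $c \geq 100$, and then $c(1-\alpha^2) = \alpha^2(1+\alpha)$ lies between $1$ and $2$. So if (ii) holds and $z \geq 0$, we have
\begin{equation}
c^3-400Hc^2z \ \leq\ z_0 \ \leq\ c^3-100Hc^2z.
\label{z0}
\end{equation}

(a) Suppose (i)--(iii) hold. The numbers $z$ and $z_0$ are good, and hence nonnegative. By Lemma~\ref{crit} and \eqref{z0},
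$$ \wt(z) \leq z \leq \frac{c}{100H}. $$
By \eqref{slow}, the digits $d_j$ of $z$ satisfy
$$ \sum_{j<c} d_j \leq \frac{3c}{100H} < \left\lfloor \frac{c}{H} \right\rfloor. $$
So there is an $\ell$ with $H \leq \ell \leq c$ and $d_{\ell-H} = \cdots = d_{\ell-1} = 0$. Put $P = \sum_{j<\ell} d_jt^j$.

Let $1 \leq i \leq q$, and put $F = Q_iP+L_i$. Because of the block of zeros, $F$ has degree less than $\ell$. Also $\|F\| \leq 4c/100$, and
$$ z_i-F(\alpha) = Q_i(\alpha)(z-P(\alpha)) \in \alpha^\ell R. $$
Since $z_i$ is good, we have $\wt(z_i) \leq z_i \leq Hz+\|L_i\| \leq 2c/100$. By \eqref{slow}, the first $\ell$ digits of $z_i$ are at most $6c/100$. Lemma~\ref{unique} now shows that these digits are the coefficients of $F$. Hence $F \in \Enn[t]$, and we have a solution of the system.

(b) Suppose $v_1,\ldots,v_\nu,P$ is a solution of size at most $c/C_1$. Then (i) and (ii) hold, and $v_j<c$. It remains to choose $n$ so that (iii) holds.

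For $1 \leq i \leq q$, put $F_i = Q_iP+L_i$. The coefficients of $P$ and of $F_i$ lie in $\{0,\ldots,c-1\}$. Since $1-\alpha<1/c$ and $\gamma>c>H^2$, we have
$$ Q_i(\alpha) \geq 1-H^2(1-\alpha) > 0 \quad\text{and}\quad Q_i(-\gamma) = Q_i(\gamma) > 0. $$
Also $Q_0(-\gamma)>0$. Fix an even $\ell$, larger than the degrees of $P$ and all $F_i$, such that
\begin{equation}
2c^2\alpha^\ell < \min(1,Q_1(\alpha),\ldots,Q_q(\alpha)).
\label{ell}
\end{equation}

Increasing $m^*$ by $1$ decreases $\alpha^\ell\langle n^*,m^* \rangle$ by $\alpha^\ell(1+\gamma)<1$. So for every $n^*$ we can choose $m^*$ such that $\eta = \alpha^\ell\langle n^*,m^* \rangle$ lies in $[1,2)$. Consider the numbers
$$ z = P(\alpha)+\eta, \qquad z_i = Q_i(\alpha)z+L_i(\alpha) \quad (0 \leq i \leq q). $$
Since $\ell$ is even, $(1-\alpha^\ell)\kappa \in \Zee[\alpha]$. So $z$, and with it each $z_i$, lies in $\kappa+\Zee[\alpha]$. As $n^* \to \infty$ these numbers stay bounded, while $\overline{\eta} \to -\infty$ by \eqref{coord}. Because $Q_i(-\gamma)>0$, all their conjugates tend to $-\infty$. By \eqref{coord} again, we can fix $n^*$ so that they all have nonnegative first coordinate.

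For $1 \leq i \leq q$ we have $z_i = F_i(\alpha)+Q_i(\alpha)\eta$ with $\eta \in \alpha^\ell R$. So the first $\ell$ digits of $z_i$ are the coefficients of $F_i$, and \eqref{wtbound} and \eqref{ell} give
$$ \wt(z_i) < F_i(\alpha)+2c^2\alpha^\ell < z_i. $$
In the same way, $\wt(z)<z$. Finally, $0 < z < P(1)+2 \leq c/(800H)$, so \eqref{z0} gives $z_0 \geq c^3/2 > \wt(z_0)$. By Lemma~\ref{crit}, all of $z,z_0,\ldots,z_q$ are good.

Write $z = \langle n,m \rangle$, so that $g(n) \geq m$. The number $\langle n,m+1 \rangle = z-(1+\gamma)$ is negative, and hence not good. Therefore $m=g(n)$, and this $n$ satisfies (iii).
\end{proof}

\section{Products and powers of two}

We now make a single polynomial $P$ certify many arithmetic facts at once. Products of small numbers suffice for undecidability. We also need multiplication by powers of two, in order to relate these small numbers to $c$ itself.

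A {\it program} has finitely many unknowns in $\Enn$, each labeled {\it small} or {\it large}, and finitely many constraints of the following kinds:
\begin{itemize}
\item linear equations in the unknowns and $c$, with integer coefficients;
\item products $u=vw$, where $u,v,w$ are small;
\item shifts $w=2^pa$, where $p$ and $a$ are small.
\end{itemize}
The labels place no restriction on what counts as a solution.

\begin{proposition}
Given a program, we can compute an expression $E$ with values in $\{0,1\}$ and a positive integer $C_2$ such that, for every $c \geq 2$:
\begin{itemize}
\item[(a)] if $E=0$ fails for $c$, then the program has a solution for $c$;
\item[(b)] if $c \geq C_2$ and the program has a solution with all small unknowns at most $c^{1/10}$ and all large unknowns at most $c/C_2$, then $E=0$ fails for $c$.
\end{itemize}
The constant $C_2$ does not depend on the linear equations.
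\label{program}
\end{proposition}

\begin{proof}
We convert the program into a system. For each shift $w=2^pa$, introduce new unknowns $p',a_1,a_2,a_3$ and the constraints
\begin{equation}
p' = \binom{p}{2}, \qquad a_1 = ap, \qquad a_2 = ap', \qquad w = a+a_1+a_2+a_3.
\label{aux}
\end{equation}
Then eliminate all products using $vw = \binom{v+w}{2}-\binom{v}{2}-\binom{w}{2}$ and further new unknowns. The nonlinear constraints that remain are the shifts and {\it binomial constraints} $y = \binom{x}{2}$. Number them $0,\ldots,r-1$. By adding binomial constraints on new unknowns, we may assume that $r$ is positive and even.

Put $s = t^{4r}$. Every polynomial $F(t)$ can be written uniquely as $\sum_{0 \leq j<4r} t^jF_j(s)$, and we call $F_j$ its {\it track} $j$. Declare the following track numbers {\it blank}: those in $[r,2r) \cup [3r,4r)$, and $j+2r$ whenever constraint $j$ is a shift. We use the three polynomials
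$$ Q_1 = 2s-1, \qquad Q_2 = 1+t^r(s-1)^3, \qquad Q_3 = s^5+t^{2r}(s-1)^3(s-2). $$
They lie in $\Zee[t^2]$, have positive leading coefficients, and take the value $1$ at $t=1$. We prescribe the following tracks of $L_1,L_2,L_3$.
\begin{itemize}
\item The blank tracks of $L_1$ are $0$.
\item If constraint $j$ is $y = \binom{x}{2}$, then track $j+r$ of $L_2$ is $1+x(s-1)+y(s-1)^2$.
\item If constraint $j$ is $w=2^pa$, then track $j+2r$ of $L_3$ is
$$T = a+a_1(s-1)+a_2(s-1)^2+a_3(s-1)^3.$$
\end{itemize}
Every other track of $L_1,L_2,L_3$ is {\it free}: it is a polynomial in $s$ of degree at most $4$ whose coefficients are new unknowns. Our system consists of all the linear equations and the three conditions \eqref{system}.

Suppose first that the system has a solution. If $P_j \neq 0$, then the lowest nonzero coefficient of $(2s-1)P_j$ is negative. So the first condition forces the blank tracks of $P$ to vanish.

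Let constraint $j$ be $y = \binom{x}{2}$. Track $j+r$ of the second condition says that
$$ Z = 1+x(s-1)+y(s-1)^2+(s-1)^3P_j \in \Enn[s]. $$
Since $Z(1)=1$, the polynomial $Z$ is a power of $s$. Comparing Taylor coefficients at $s=1$ gives $Z=s^x$ and $y = \binom{x}{2}$. So all binomial constraints hold, and with them all products and \eqref{aux}.

Let constraint $j$ be $w=2^pa$. Track $j+2r$ of the third condition says that
$$ Z = T+(s-1)^3(s-2)P_j \in \Enn[s]. $$
Write $Z = \sum_i \zeta_is^i$. By \eqref{aux},
$$ \sum_i \zeta_i(i-p)^2 = (2a_2+a_1)-2pa_1+p^2a = 0. $$
So $Z=as^p$, and $w = T(2) = Z(2) = 2^pa$. Thus the program has a solution.

Conversely, take a solution of the program, and extend it to the auxiliary unknowns. Here $a_3 = a(2^p-1-p-\binom{p}{2})$ lies between $0$ and $w$. The quotient of $s^x$ on division by $(s-1)^3$ is
$$ U_x = \sum_{0 \leq i \leq x-3} \binom{x-1-i}{2}s^i, \quad\text{with}\quad U_x(1) = \binom{x}{3}. $$
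Let the blank tracks of $P$ be $0$. If constraint $j$ is $y = \binom{x}{2}$, put $P_j = P_{j+2r} = U_x$. If it is $w=2^pa$, let $P_j$ be the quotient of $as^p$ on division by $(s-1)^3(s-2)$. The remainder is then $T$, and
$$ P_j = a\sum_{0 \leq i \leq p-4} \beta_{p-4-i}s^i, \quad\text{where}\quad \sum_{i \geq 0} \beta_iX^i = \frac{1}{(1-X)^3(1-2X)}. $$
From $(s-2)P_j+a_3 = aU_p$ we get $P_j(1) \leq a_3 \leq w$.

On the prescribed tracks, $Q_iP+L_i$ is now $0$, $s^x$, or $as^p$. On the free tracks, we must check that $Q_iP$ has no negative coefficient in degree $5$ or more.
\begin{itemize}
\item For $Q_1$, this holds because the coefficients of each $P_j$ are nonnegative and nonincreasing.
\item Each track of $Q_2P$ has the form $P_j$ or $(s-1)^3P_j$. Apart from terms of degree at most $2$, the latter is $s^x$ for a binomial constraint and $a(s^p-2^p)/(s-2)$ for a shift.
\item Each nonzero free track of $Q_3P$ has the form $s^5P_j$ or $s^5U_x+s^\epsilon(s-2)(s-1)^3U_x$ with $\epsilon \in \{0,1\}$. Apart from terms of degree at most $4$, the latter is $s^5U_x+(s-2)s^{x+\epsilon}$. If $x+\epsilon \geq 5$, its coefficient of $s^{x+\epsilon}$ is $\binom{4-\epsilon}{2}-2>0$.
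\end{itemize}
So we obtain a solution of the system by giving each free coefficient of $L_i$ the value $\|Q_i\|P(1)$.

Suppose the small unknowns of the program are at most $c^{1/10}$ and the large ones are at most $W$. Then every $x$ in a binomial constraint is at most $2c^{1/5}$. So our solution has size at most $C(c^{3/5}+W)$, for a computable integer $C$ that depends only on the numbers of unknowns and of nonlinear constraints. Take $E$ and $C_1$ from Proposition~\ref{transfer}, and put $C_2 = (2CC_1)^3$. If $c \geq C_2$ and $W \leq c/C_2$, the size is at most $c/C_1$. Both (a) and (b) follow.
\end{proof}

\begin{remark}
The idea of forcing a polynomial to be a monomial, and reading a quadratic function of its degree from its expansion at $1$, comes from Narendran's proof that systems of linear equations over $\Enn[t]$ are undecidable \cite{Narendran}.
\end{remark}

\section{Proof of undecidability and more}

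We can now prescribe the divisors for which an identity fails.

\begin{theorem}
Given $D \in \Zee[X_0,X_1,\ldots,X_m]$, we can compute an identity in one variable such that, for every $c \geq 2$, the identity fails for $c$ if and only if
$$ D(c,x_1,\ldots,x_m) = 0 \quad \text{for some $x_1,\ldots,x_m \in \{0,1,\ldots,c\}$.} $$
\label{main}
\end{theorem}

\begin{proof}
Let $S$ be the set of these $c$. We may assume $m \geq 1$. Replacing $D$ by $D^2+\sum_{1 \leq i \leq m}(X_0-X_i-X_i')^2$, with new variables $X_i'$, we may also assume that every solution in $\Enn$ satisfies $x_i \leq c$. Let $e \geq 1$ be the degree of $D$, and put $d = 20(e+1)$.

We write a program that checks the equation in a base $b=2^p$, using $d$ digits for each number. It has small unknowns $p$, $b$, $\rho$, $a_j$, $x_{i,j}$ and large unknowns $w_j$, for $0 \leq i \leq m$ and $0 \leq j<d$. The first constraints are
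$$ b = 2^p, \qquad w_j = 2^{jp}a_j, \qquad c = C_2\sum_j w_j+\rho, $$
$$ x_{0,0} = C_2a_0+\rho, \qquad x_{0,j} = C_2a_j \quad (j \geq 1). $$
After we introduce small unknowns for $1$ and $jp$, these are shifts and linear equations. They imply $c = \sum_j x_{0,j}b^j$. The constant $C_2$ is the one that Proposition~\ref{program} assigns to the finished program. This is not circular, since $C_2$ appears only in linear equations.

Next, expand
$$ D\Big(\sum_j x_{0,j}X^j,\ \ldots,\ \sum_j x_{m,j}X^j\Big) = \sum_{0 \leq l<de} G_lX^l, $$
where each $G_l$ is a polynomial of degree at most $e$ in the $x_{i,j}$. The right side vanishes at $X=b$ if and only if there are integer carries $f_l$ with
\begin{equation}
G_l+f_{l-1} = bf_l \quad (0 \leq l<de), \qquad f_{-1} = f_{de-1} = 0.
\label{carry}
\end{equation}
Write each carry as a difference of two small unknowns, and introduce small unknowns for the monomials and their partial products. Then \eqref{carry} becomes a list of products and linear equations, which completes the program. Let $E$ be the expression given by Proposition~\ref{program}.

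If $E=0$ fails for $c$, then the program has a solution. The numbers $x_i = \sum_j x_{i,j}b^j$ show that $c \in S$.

Conversely, let $c \in S$, with solution $x_1,\ldots,x_m$. Take the least $p$ with $2^{pd}>c$, so that $2 \leq b \leq 2c^{1/d}$. For $i \geq 1$, let the $x_{i,j}$ be the base-$b$ digits of $x_i$. Let the $a_j$ be the base-$b$ digits of $\lfloor c/C_2 \rfloor$, and let $\rho = c \bmod C_2$. This gives a solution of the program with $w_j \leq c/C_2$ and $|f_l| \leq \max_i |G_i|$. All small unknowns are $O(b^{e+1}) = O(c^{1/20})$, with computable implied constants. So they are at most $c^{1/10}$ once $c \geq c_0$, for a computable $c_0 \geq C_2$. Hence $E=0$ fails for every $c \in S$ with $c \geq c_0$.

Finally, compute the elements $c'$ of $S$ below $c_0$ by exhaustive search. Since $B_1 = c+1$, adding to $E$ the indicators of the equations $B_1 = c'+1$ gives the required identity.
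\end{proof}

\begin{corollary}
There is an identity in one variable that holds for $c \geq 2$ if and only if $c$ is prime.
\end{corollary}

\begin{proof}
Take $D = (X_1+2)(X_2+2)-X_0$.
\end{proof}

\begin{corollary}
No algorithm decides whether a given identity in one variable holds for all $c \geq 2$, and none decides whether it holds for all sufficiently large $c$. Among identities that fail for some $c$, the least such $c$ is not bounded by any computable function of the length of the identity.
\label{undec}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{main} to a polynomial $D$ that does not involve $X_0$. If $D$ has no zero in $\Enn^m$, the identity holds for all $c$. Otherwise it fails for all large $c$, and each $c$ for which it fails bounds the coordinates of some zero. So either algorithm, or a computable bound, would solve Hilbert's tenth problem. This is impossible \cite{Mat}.
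\end{proof}

If we allow more variables, we can do without $A$ and $B$.

\begin{corollary}
Theorem~\ref{main} and Corollary~\ref{undec} also hold for identities in several variables, ranging over $\Enn$, that are built from $1$, $+$, $-$, and $g$ alone.
\end{corollary}

\begin{proof}
Replace each subexpression $A_u$ or $B_u$ of $E$, innermost first, by a new variable $v$. For $u \leq 0$ its intended value is $0$. For $u \geq 1$ we have
\begin{align*}
v = A_u &\iff g(v) = u \text{ and } g(v-1) = u-1, \\
v = B_u &\iff v-g(v) = u \text{ and } g(v-1) = g(v).
\end{align*}
Now take the indicator of the statement that all new variables have their intended values and $E \neq 0$. The construction in Lemma~\ref{expr}(a) uses only $g$.
\end{proof}

\begin{remark}
We do not know whether the problem stays undecidable under both restrictions together, that is, with one variable and $g$ alone.
\end{remark}

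\section{A related family of sequences}

Exchanging the two coefficients in $B_n = cA_n+n$ leads to the complementary Beatty sequences
$$ A'_n = \lfloor (1+\lambda)n \rfloor, \qquad B'_n = A'_n+cn, \qquad \text{where } \lambda = \frac{\sqrt{c^2+4}-c}{2}, $$
which also arise from Wythoff's game \cite{Fraenkel82}. The counting function of $A'$, which plays the role of $g$, is $g'(n) = \lfloor (n+1)/(1+\lambda) \rfloor$. Again we let all three sequences vanish for $n \leq 0$. For a fixed $c$, their first-order theory is decidable by work of Schaeffer, Shallit, and Zorcic \cite{SSZ}. For this family, identities can also be verified for all $c$ at once.

We use the following facts about parametric Presburger arithmetic. Let $\varphi(c)$ be an existentially quantified Boolean combination of linear inequalities in integer variables, with coefficients in $\Zee[c]$. Then the set of $c \in \Enn$ satisfying $\varphi$ is ultimately periodic \cite{BGW}, and it is decidable whether this set is empty \cite{MS}.

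\begin{theorem}
For an identity in one variable built from $1$, $+$, $-$, $g'$, $A'$, $B'$, the set of $c \geq 2$ for which it fails is ultimately periodic. It is decidable whether such an identity holds for all $c \geq 2$.
\end{theorem}

\begin{proof}
We have $\lambda^2 = 1-c\lambda$ and $1/(1+\lambda) = (c-1+\lambda)/c$. So we can rewrite the given expression using $1$, $+$, $-$, and the operations $cu$, $\lfloor u/c \rfloor$, $\lfloor \lambda u \rfloor$, and $\max(u,0)$.

Call a quantity {\it moderate} if its absolute value is at most $c^K$, where $K$ is computable from the expression and independent of $c$. If $a,b$ are moderate integers, not both zero, then $1/(a+b\lambda)$ is moderate, because the norm of $a+b\lambda$ is a nonzero integer. The convergents of $\lambda = [0;c,c,\ldots]$ are $M_{i-1}/M_i$, where $M_0=1$, $M_1=c$, and $M_{i+1} = cM_i+M_{i-1}$. Thus $M_i \in \Zee[c]$ and $c^i \leq M_i \leq c^{2i}$.

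We first show that an identity that fails for $c$ fails at some moderate $n$. Suppose the expression contains $j$ divisions by $c$. Write
$$ n = c^jp+\rho, \quad 0 \leq \rho<c^j, \qquad \lambda p = q+y, \quad q \in \Zee, \quad 0 \leq y<1. $$
We claim that there are a moderate threshold $p_0$ and a finite set $Y$ with the following properties. The elements of $Y$ are quotients of elements of $\Zee+\Zee\lambda$ with moderate coefficients. For $p \geq p_0$, every subexpression has the value $ap+bq+w$, where $a,b,w$ are moderate integers and
\begin{itemize}
\item $a$ and $b$ depend only on $c$, and are divisible by $c^{j-i}$ if the subexpression contains $i$ divisions;
\item $w$ depends only on $c$, $\rho$, and the signs of $y-y'$ for $y' \in Y$.
\end{itemize}
The claim follows by induction on the subexpression. It is clear for $n$ and $1$, and it is preserved by sums, differences, and multiplication and division by $c$. Next,
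$$ \lfloor \lambda(ap+bq+w) \rfloor = bp+(a-cb)q+\lfloor \mu y+\lambda w \rfloor, \quad\text{where } \mu = a-cb-b\lambda. $$
If $\mu \neq 0$, we add to $Y$ the numbers $(l-\lambda w)/\mu$ for all integers $l,w$ in a suitable moderate range. For the maximum, note that $ap+bq+w = (a+b\lambda)p-by+w$. Either $a=b=0$, or this value is nonzero with the sign of $a+b\lambda$ once $p$ exceeds a moderate threshold. This proves the claim.

If $(a,b) \neq (0,0)$ for the whole expression, the last observation shows that the identity fails at a moderate $n$. So assume $a=b=0$, and suppose the identity fails at some $n$ with $p \geq p_0$. Add $0$ and $1$ to $Y$. If $y \in Y$, then rationalizing the denominator in $\lambda p-q = y$ and comparing coefficients of $\lambda$ shows that $p$ is moderate. Otherwise $y$ lies in an open interval $I$ between consecutive points of $Y$, and $1/|I|$ is moderate. Choose a moderate $M_i > 3/|I|$. Modulo $1$, any $M_i$ consecutive multiples of $\lambda$ lie within $1/M_i$ of the points of a grid of spacing $1/M_i$, one near each point. So one of them falls in $I$. Hence the identity also fails at $c^jp'+\rho$ for some $p'$ with $p_0 \leq p' < p_0+M_i$.

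We may therefore restrict $n$ to a moderate range. All intermediate values $u$ then satisfy $|u|<M_i$, for a computable $i$ independent of $c$. For such $u$ we have $\lfloor \lambda u \rfloor = \lfloor M_{i-1}u/M_i \rfloor$. So failure for $c$ is expressed by a formula $\varphi(c)$ of the kind described before the theorem, and the result follows.
\end{proof}

\end{document}
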